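# The Limits of Mode Preservation in Action-Chunked Behavioral Cloning

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative behavioral-cloning policies are designed to represent every demonstrated mode at every state. We determine how much multimodality survives at deployment when this goal is met exactly. Under deterministic dynamics, a perfectly learned action-chunk policy that replans every $h$ steps can concentrate on $\lceil K/h\rceil$ of $K$ equally frequent modes, and this loss is sharp. No deterministic schedule with the same replanning rate does better. We also find the exact worst case for demonstrations of length $\mathsf T=nh+1$. For $h=2$, a mode shown in half of the demonstrations can appear in a fraction $1/(\mathsf T+1)$ of the rollouts, and never in fewer. Randomization removes the loss: a schedule drawn independently of the rollout preserves the mode frequencies of every expert if and only if it is stationary. In particular, it suffices to cut the first chunk at a uniformly random step.

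## 1 Introduction

Behavioral cloning (BC) learns a policy by supervised learning on demonstrations. Current robot policies are trained on all windows of $\mathsf H$ consecutive actions in the data [13, 2]. At deployment they sample such a chunk, execute its first $h$ actions, and sample again. Since demonstrators differ in style, a generative model is used for the chunk distribution.

Mazza et al. [10] identify two obstacles to representing several modes at a given state. A latent-variable policy needs enough information in its latent, and an action-space sampler needs a large enough Lipschitz constant. These results concern one query of the policy. Their simulation and robot experiments, however, measure diversity over whole rollouts, with $\mathsf H=10$ and $h=2$. They leave open how the execution horizon interacts with multimodality.

The most that any improvement of a per-state result can deliver is a policy equal to the demonstrated chunk distribution at every state. Such a policy has no mode-recovery error and puts no mass between modes. We ask how many modes its rollouts keep. For $h=1$ it is known to reproduce the expert's occupancy measure [4, 7], and without replanning it is trivially exact. Between these extremes there is a third bottleneck, which no model capacity removes.

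**Contribution.** We show that every deterministic schedule that queries the policy once per $h$ steps on average can merge $h$ modes into one; see Proposition 1. We then characterize the schedules that lose nothing; see Proposition 2. Together these results give the sharp factor $h$ for periodic replanning, and show that each random bit in the schedule halves this factor; see Corollaries 1 and 2. Proposition 3 gives the exact range of rollout frequencies at a finite horizon. Propositions 4 and 5 treat imperfect policies and give a condition on the data under which the effect is small.

**Structure of the paper.** Section 2 defines chunked execution and rollout-level modes. Section 3 states the results, and Section 4 evaluates them at the horizons used in [10]. The appendices contain a known lemma, all proofs, and related work.

## 2 Background

**Demonstrations and modes.** States and actions lie in standard Borel spaces $\mathcal S$ and $\mathcal A$, and the dynamics $s_{t+1}=F(s_t,a_t)$ are deterministic. An episode ends when it enters one of the disjoint goal sets $G_1,\dots,G_K$. An *expert* is any law of episodes $(S_0,A_0,\dots,S_\zeta)$ whose length satisfies $1\le\zeta\le\mathsf T$ for some finite $\mathsf T$. For $t\ge\zeta$ we set $S_t=S_\zeta$ and let $A_t$ be a padding symbol. As in the Radial task of [10], the mode $M$ of an episode is the index of its goal. We write $p_k=\Pr(M=k)$.

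The expert may depend on a hidden style, which is one of the sources of multimodality named in [10]. We assume that the start of an episode is recognizable: some set $\mathcal S_0$ contains $S_0$ and no $S_t$ with $t\ge1$. Adding a first-step bit to the observation always achieves this.

**The ideal policy.** Let $\bar A_t=(A_t,\dots,A_{t+\mathsf H-1})$. The training distribution pools all windows, and the *ideal policy* is its conditional law:

$$
p_{\mathcal D}=\frac1{\mathbb E\zeta}\,\mathbb E\sum_{t=0}^{\zeta-1}\delta_{(S_t,\bar A_t)},\qquad \pi^\star(\cdot\mid s)=p_{\mathcal D}(\cdot\mid s).
$$

**Replanning schedules.** A *schedule* is a possibly random infinite set $R=\{t_1<t_2<\cdots\}$ of positive integers whose gaps $t_{i+1}-t_i$ are at most $\mathsf H$, where $t_0=0$. It is drawn independently of the initial state and of the policy's noise. At each time $t_i$ the rollout samples a fresh chunk and executes its first $t_{i+1}-t_i$ actions. It runs until it enters a goal. We write $q_k$ for the probability that a rollout of $\pi^\star$ ends in $G_k$.

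The *rate* of a deterministic schedule is $\liminf_{t\to\infty}|R\cap[1,t]|/t$. For $1\le j\le h\le\mathsf H$, let $R_j=\{j,j+h,j+2h,\dots\}$. We call $R_h$ the *periodic* schedule. We call $R_J$, with $J$ uniform on $\{1,\dots,h\}$, the *random-phase* schedule. Let $\theta_tR=\{u\ge1:u+t\in R\}$. A schedule is *stationary* if $\theta_1R$ has the same law as $R$. The random-phase schedule is stationary.

**Path experts.** Our examples are planar navigation tasks with $F(s,a)=s+a$. A *path expert* picks one of finitely many self-avoiding paths from a common start, with given weights, and follows it. It is therefore a mixture of deterministic Markov demonstrators. An intermediate state is *shared* if it lies on several paths and *private* otherwise.

At a shared state, $\pi^\star$ picks one of the paths through it with probability proportional to its weight. A rollout can change path only by querying the policy at a shared state. In each construction we list the shared states, and all other intermediate states are distinct private points.

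## 3 Main Results

We measure a schedule by how far it can inflate one mode at the expense of the others.

**Definition 1.** The *amplification* of a schedule is $\Gamma(R)=\sup q_k/p_k$. The supremum is over all tasks, all experts, and all modes with $p_k>0$.

**Mode collapse under deterministic schedules.** Our first result is a lower bound for every deterministic schedule, periodic or not.

**Proposition 1 (Collapse of the ideal policy).** *Let $R$ be a deterministic schedule of rate $\lambda$, and let $\kappa=\lceil1/\lambda\rceil$. Let $p$ and $q^\star$ be probability vectors with $q^\star_k\le\kappa p_k$ for all $k$. For every $N\ge1$ there is a path expert with mode frequencies $p$ for which*

$$
q=(1-\delta_N)\,q^\star+\delta_N\,p,\qquad 0\le\delta_N\le\frac1{\sqrt{2N}}.
$$

*The union of its paths has no directed cycle, and rollouts have the same length distribution as demonstrations. In particular, $\Gamma(R)\ge\lceil1/\lambda\rceil$.*

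All proofs are in Appendix B. The mechanism is a mismatch between training and execution. Training uses every visit to a state, while execution queries the policy only at some visits. If two demonstrators reach a junction at different times, rollouts can move from the first to the second without any moving back. Repeated junctions transfer almost all of the mass.

**Remark 1.** Proposition 1 does not depend on discrete data or on a short observation history. Its formula for $q$ also holds for demonstrations with continuous position noise, and for policies that observe any fixed number of past states; see Appendix B.1.

**Mode preservation under random schedules.** The next result identifies all schedules that are safe for every expert.

**Proposition 2 (Stationarity is necessary and sufficient).** *For a schedule $R$, the following are equivalent.*

1. *$R$ is stationary.*
2. *For every expert, rollouts of $\pi^\star$ and demonstrations make the same expected number of visits to every measurable set of state–action pairs.*
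3. *$\Gamma(R)=1$.*

*When these hold, $q=p$ for every expert.*

The periodic schedule is one of the $h$ equally likely values of the random-phase schedule. This gives an upper bound that matches Proposition 1.

**Corollary 1 (Periodic replanning).** *Under the periodic schedule, the closure of the set of rollout frequencies of experts with frequencies $p$ is the set of probability vectors $q$ with $q_k\le hp_k$ for all $k$. Hence $\Gamma(R_h)=h$. If $p$ is uniform on $K$ modes, then $q$ has entropy at least $\log K-\log h$, and this bound is sharp when $h$ divides $K$.*

Corollary 1 of [10] shows that exact recovery of $K$ equally frequent modes costs $\log K$ nats of latent information. After this cost is paid in full, replanning can still remove $\log h$ nats of mode entropy. When $K\le h$, it can remove all of it in the limit.

**Corollary 2 (The value of a random bit).** *Let $h\le\mathsf H$. Among schedules that take at most $m$ values, each of rate at most $1/h$, the least amplification is exactly $\max\{1,h/m\}$.*

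**Remark 2.** Drawing every execution horizon independently from one law does not give a safe schedule. Let $D$ have that law. Stationarity would make $R$ equally likely to miss $[2,j+1]$ and $[1,j]$, so

$$
\Pr(D>j+1)+\Pr(D=1)\Pr(D>j)=\Pr(D>j).
$$

Thus $D$ would be geometric, and $D\le\mathsf H$ forces $D=1$.

**Remark 3.** If the execution horizon may depend on the state, amplification is unbounded even for $\mathsf H=2$. Take $K$ equally weighted paths that all meet at times $2,4,\dots,2n$ and reach distinct goals at time $2n+1$. Execute two actions from the private states of path 1, and one action elsewhere. A rollout that picks path 1 never again queries at a shared state. It has $n+1$ chances to do so, and therefore $q_1=1-(1-1/K)^{n+1}$.

**The exact limit at a finite horizon.** Proposition 1 uses long demonstrations. We now bound their length. For a set $E$ of modes, write $p(E)=\sum_{k\in E}p_k$ and $q(E)=\sum_{k\in E}q_k$. Define

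$$
\psi_{h,n}(x)=\frac{x}{1+r+\dots+r^n},\qquad\text{where } r=\frac{(h-1)(1-x)}{x}.
$$

**Proposition 3 (Exact worst case).** *Let $h\ge2$, $n\ge1$ and $x\in(0,1)$. Under the periodic schedule, every expert with $\zeta\le nh+1$ and $p(E)=x$ satisfies*

$$
\psi_{h,n}(x)\le q(E)\le1-\psi_{h,n}(1-x).
$$

*Every value in this interval is attained. Each endpoint is attained by a path expert with $h$ paths.*

The lower endpoint changes behavior at $x=1-1/h$. Above this threshold it tends to the positive limit $1-h(1-x)$ as $n$ grows. At the threshold it equals $x/(n+1)$. Below the threshold it decays exponentially in the number $n$ of replanning steps.

**Learned policies and benign data.** Let $\pi$ be any chunk policy, with rollout frequencies $q^\pi$. Let $e(s)$ be the total variation distance between $\pi(\cdot\mid s)$ and $\pi^\star(\cdot\mid s)$, and set

$$
\varepsilon_0=\mathbb E\,e(S_0),\qquad\varepsilon=\mathbb E\sum_{t=1}^{\zeta-1}e(S_t).
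$$

**Proposition 4 (Imperfect policies).** *For every set $E$ of modes,*

$$
\begin{aligned}
|q^\pi(E)-q(E)|&\le\varepsilon_0+\varepsilon&&\text{under the periodic schedule},\\
|q^\pi(E)-p(E)|&\le\varepsilon_0+\varepsilon/h&&\text{under the random-phase schedule}.
\end{aligned}
$$

*Neither coefficient of $\varepsilon$ can be lowered.*

Under periodic replanning, a better fit moves the policy toward the distorted frequencies $q$. Under a random phase, it moves the policy toward the demonstrated frequencies $p$. The random phase also divides the worst-case effect of errors after the first query, such as the bridge mass of [10], by $h$.

Finally, we give a quantity that controls the distortion on a given dataset. Draw a window $(S,\bar A)$ from $p_{\mathcal D}$, and let $\Phi$ be its starting time modulo $h$.

**Proposition 5 (Phase-information bound).** *Under the periodic schedule,*

$$
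\mathrm{KL}(p\,\|\,q)\le\mathbb E[\zeta]\;I(\bar A;\Phi\mid S).
$$

*Moreover, periodic rollouts of $\pi^\circ(\cdot\mid s)=p_{\mathcal D}(\cdot\mid s,\Phi=0)$ have mode frequencies exactly $p$.*

Distortion therefore requires the clock phase to carry information about the next chunk beyond the state. For a single time-homogeneous Markov expert, as in the formal model of [10], this information is zero. A hidden choice between two Markov demonstrators can make it positive.

## 4 Worked Examples

The values in this section are calculated from the results above. No policy was trained.

**RQ1: how simple can a failure be?** Take $h=2$ and two equally frequent demonstrations that cross once. The first reaches the crossing at time 2 and the second at time 3. Rollouts that start on the first query the policy at the crossing, and half of them switch. Rollouts that start on the second pass through in mid-chunk. The ideal policy thus turns a $1:1$ split into a $1:3$ split.

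**RQ2: how large is the worst case at practical horizons?** Table 1 evaluates Proposition 3 for two balanced modes and $\mathsf T=61$. It includes the four execution horizons $2,5,10,30$ tested in [10].

| Execution horizon $h$ | 1 | 2 | 5 | 10 | 30 | no replanning |
|---|---|---|---|---|---|---|
| Periodic | $1/2$ | $1/62$ | $2.2\times10^{-8}$ | $8.4\times10^{-7}$ | $5.7\times10^{-4}$ | $1/2$ |
| Random phase | $1/2$ | $1/2$ | $1/2$ | $1/2$ | $1/2$ | $1/2$ |

*Table 1: Least possible rollout frequency, under the ideal policy, of a mode demonstrated with frequency $1/2$.*

**RQ3: what should be changed in practice?** Draw $J$ uniformly from $\{1,\dots,h\}$ once per episode. Execute $J$ actions of the first chunk and $h$ actions of every later chunk. This keeps the query rate and, if the start is recognizable, needs no retraining. The alternative in Proposition 5 is to train only on windows that start at multiples of $h$. That uses about $1/h$ of the windows and ties the policy to one execution horizon.

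## 5 Conclusion

Exact representation of the modes at each state guarantees their rollout frequencies only up to a factor $h$. This factor is sharp for periodic replanning, and no deterministic schedule of the same rate improves it. Stationary schedules, and only those, remove it. Low rollout diversity therefore does not by itself show that a latent has collapsed or that a sampler is too smooth.

**Limitations and future work.** Our bounds are worst-case and assume deterministic dynamics and a recognizable start. We have not measured the effect on robot data. The guarantees let rollouts run until they reach a goal. Under a stationary schedule their mean length is $\mathbb E\zeta$, so a time limit of $c\,\mathbb E\zeta$ cuts off at most a fraction $1/c$. Stationarity preserves visit counts and goal frequencies, but need not preserve the law of whole trajectories. We leave open the value of $\Gamma$ for general schedules, and the joint range of $K\ge3$ frequencies at a finite horizon.

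## References

[1] A. Block, A. Jadbabaie, D. Pfrommer, M. Simchowitz, R. Tedrake. Provable guarantees for generative behavior cloning: bridging low-level stability and high-level behavior. arXiv:2307.14619, 2023.

[2] C. Chi et al. Diffusion policy: visuomotor policy learning via action diffusion. RSS, 2023.

[3] J. Czartowski, A. de Oliveira Junior, K. Korzekwa. Thermal recall: memory-assisted Markovian thermal processes. *PRX Quantum*, 2023.

[4] C. Derman, R. Strauch. A note on memoryless rules for controlling sequential control processes. *Ann. Math. Statist.*, 1966.

[5] D. Daley, D. Vere-Jones. *An Introduction to the Theory of Point Processes*, Vol. II. Springer, 2008.

[6] A. Kremser. Theoretical analysis of absorption process. *National Petroleum News*, 1930.

[7] R. Laroche, R. Tachet des Combes, J. Buckman. Non-Markovian policies occupancy measures. arXiv:2205.13950, 2022.

[8] F. Lazzati, K. Stachowicz, W. Chen, A. M. Metelli, A. Wagenmaker, S. Levine. Why does action chunking improve behavioral cloning performance in robotic control? arXiv:2608.02547, 2026.

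[9] Q. Li, S. Park, S. Levine. Decoupled Q-chunking. arXiv:2512.10926, 2025.

[10] L. Mazza, M. Datres, A. Rodriguez, S. Bodenstedt, G. Kutyniok, S. Speidel. Understanding multimodality in generative behavioral cloning. arXiv:2605.22493, 2026.

[11] M. Zeng, A. Agarwal, A. Bati, B. Lee, S. Ancha, R. Tedrake. Revisiting open-loop execution in robotics: toward reactive, higher-performing policies. arXiv:2608.15938, 2026.

[12] T. Zhang, D. Pfrommer, C. Pan, N. Matni, M. Simchowitz. Action chunking and exploratory data collection yield exponential improvements in behavior cloning for continuous control. arXiv:2507.09061, 2025.

[13] T. Zhao, V. Kumar, S. Levine, C. Finn. Learning fine-grained bimanual manipulation with low-cost hardware. RSS, 2023.

## A Notation and Known Results

Let $\mu=\mathbb E\sum_{t=1}^{\zeta-1}\delta_{S_t}$. Because the start is recognizable, the definition of $\pi^\star$ splits into two statements. First, the initial state and first chunk of a rollout have the law of $(S_0,\bar A_0)$. Second, for every bounded measurable $f$,

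$$
\mathbb E\sum_{t=1}^{\zeta-1}f(S_t,\bar A_t)=\iint f(s,\bar a)\,\pi^\star(d\bar a\mid s)\,\mu(ds).\tag{1}
$$

The following lemma is a form of the occupancy theorem of [7]. We include a short proof.

**Lemma 1 (Markovization).** *Let $Z_1,Z_2,\dots$ take values in $\mathcal Z\cup\{\partial\}$, with $Z_i=\partial$ exactly when $i>L$, for a bounded random $L\ge0$. Let $\nu=\mathbb E\sum_{i\le L}\delta_{Z_i}$. Let $P$ be a Markov kernel, absorbing at $\partial$, such that*

$$
\mathbb E\sum_{i\le L}f(Z_i,Z_{i+1})=\iint f(z,z')\,P(z,dz')\,\nu(dz)
$$

*for all bounded measurable $f$. Then the Markov chain with kernel $P$, started from the law of $Z_1$, has expected occupation measure $\nu$ on $\mathcal Z$.*

*Proof.* Let $Q$ and $\alpha$ be the restrictions to $\mathcal Z$ of $P$ and of the law of $Z_1$. The hypothesis gives $\nu=\alpha+\nu Q$, so $\nu=\sum_{k<\ell}\alpha Q^k+\nu Q^\ell$. We must show that the mass of $\nu Q^\ell$ tends to zero.

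Let $u=\lim_\ell Q^\ell\mathbf 1$ and $u(\partial)=0$, so that $Pu=u$. Put $U_i=u(Z_i)$. The hypothesis gives $\mathbb E\sum_{i\le L}U_i(U_{i+1}-U_i)=0$. Hence

$$
\mathbb E\sum_{i\le L}(U_{i+1}-U_i)^2=\mathbb E\sum_{i\le L}(U_{i+1}^2-U_i^2)=-\mathbb EU_1^2\le0.
$$

So $U_1=\dots=U_{L+1}=0$ almost surely. By dominated convergence, $\nu Q^\ell(\mathcal Z)\to\int u\,d\nu=0$. ∎

## B Proofs

### B.1 Deterministic Schedules

**Proof of Proposition 1.** If $q^\star=p$, use paths with no shared states. Otherwise $\kappa\ge2$. We first build a gadget that moves almost all the mass of a donor mode into a receiver mode that is $\kappa-1$ times lighter. We then combine such gadgets.

*Step 1: choice of lags.* We claim that there are integers $0=d_0<d_1<\dots<d_{\kappa-1}$ such that each set

$$
U_j=\{u\ge1:\ u+d_j\in R,\ \ u+d_i\notin R\text{ for all }0\le i<j\},\qquad1\le j<\kappa,
$$

is infinite. Suppose that $d_0,\dots,d_{j-1}$ have been chosen. At most $j|R\cap[1,t]|+O(1)$ integers $u\le t$ satisfy $u+d_i\in R$ for some $i<j$. Since $j\lambda\le(\kappa-1)\lambda<1$, infinitely many $u$ satisfy none of these conditions.

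For each such $u$, the gap bound gives some $d\in\{d_{j-1}+1,\dots,d_{j-1}+\mathsf H\}$ with $u+d\in R$. One value of $d$ occurs infinitely often, and we take it as $d_j$.

*Step 2: the gadget.* For $1\le j<\kappa$ and $1\le i\le2N-1$, choose $u(j,i)\in U_j$, strictly increasing in the lexicographic order of $(j,i)$. Let $u^*$ be the largest of these numbers. The gadget has $\kappa N$ paths of equal weight:

- receiver paths $Y_1,\dots,Y_N$, of length $u^*+1$, which end in the receiver goal;
- for each $1\le j<\kappa$, donor paths $X^j_1,\dots,X^j_N$, of length $u^*+1+d_j$, which end in the donor goal.

For each $j$ and each $a,b\in\{1,\dots,N\}$ there is one shared state $z^j_{a,b}$. Path $Y_b$ visits it at time $u(j,a+b-1)$, and path $X^j_a$ visits it at time $u(j,a+b-1)+d_j$.

For $t\ge1$, say that a receiver path is at *level* $t$ at time $t$, and that $X^j_a$ is at level $t-d_j$. The two definitions agree at shared states. Every step after the first raises the level by one, so there are no cycles.

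Along a rollout, time minus level is therefore constant. This lag is $0$ if the first chunk comes from a receiver path, and $d_j$ if it comes from some $X^j_a$. All paths end at level $u^*+1$, so each rollout has the length of the path on which it starts.

*Step 3: rollouts in the gadget.* A rollout of lag $0$ meets shared states only at the times $u(j,i)\notin R$. It never changes path and ends in the receiver goal.

A rollout of lag $d_j$ first meets a shared state at $z^j_{a,1}$, where $a$ is uniform on $\{1,\dots,N\}$. It queries the policy at every $z^j_{a,b}$ that it visits, because $u(j,i)+d_j\in R$. With probability $1/2$ it follows $X^j_a$, which increases $b$ by one. Otherwise it follows $Y_b$, which increases $a$ by one.

If $b$ exceeds $N$ first, the rollout is on a donor path with no further shared state, and it ends in the donor goal. If $a$ exceeds $N$ first, it is on a receiver path. It meets the remaining shared states at times $u(j',i)+d_j$ with $j'>j$. These times are not in $R$, by the definition of $U_{j'}$, so it ends in the receiver goal.

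Let $\xi$ be the number of tails before the $N$-th head in a sequence of fair coin tosses. It has mean $N$ and variance $2N$. A rollout that starts on a donor path ends in the donor goal with probability

$$
\delta_N=\frac1N\sum_{a=1}^N\Pr(\xi\le N-a)=\frac{\mathbb E(N-\xi)^+}{N}=\frac{\mathbb E|\xi-N|}{2N}\le\frac1{\sqrt{2N}}.
$$

Thus a gadget with donor weight $w$ has receiver weight $w/(\kappa-1)$ and transfers mass $(1-\delta_N)w$.

*Step 4: combining gadgets.* Put

$$
w_{kl}=\frac{(p_k-q^\star_k)^+\,(q^\star_l-p_l)^+}{\sum_i(p_i-q^\star_i)^+}.
$$

For each $w_{kl}>0$, take a gadget with donor $k$, receiver $l$ and donor weight $w_{kl}$. Different gadgets share no intermediate states. A donor mode $k$ uses total weight $p_k-q_k^\star\le p_k$. A receiver mode $l$ uses total weight $(q_l^\star-p_l)/(\kappa-1)\le p_l$. Put the remaining weight of each mode on a path with no shared states.

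The resulting expert has frequencies $p$, and $q=p+(1-\delta_N)(q^\star-p)$. Taking $p=(1/\kappa,1-1/\kappa)$, $q^\star=(1,0)$ and $N\to\infty$ gives $\Gamma(R)\ge\kappa$. ∎

**Proof of Remark 1.** For position noise, surround the finitely many points by disjoint small discs. Replace each demonstrated state by an independent uniform point of its disc, and each action by the resulting displacement. The position inside a disc is independent of the path and of later positions. Hence the sequence of discs visited by a rollout has the same law as before.

For a history of $w$ states, choose the levels $u(j,i)$ larger than $w$ and more than $w$ apart. Let the two paths through each $z^j_{a,b}$ also share the preceding $w-1$ states. At positive times, a history window then contains a private state unless it ends at some $z^j_{a,b}$, where it is common to both paths. Step 3 applies unchanged. ∎

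### B.2 Stationary Schedules

**Proof of Proposition 2.** *(1) implies (2).* By stationarity, the measure $\sigma(\cdot)=\Pr(t\in R,\ \theta_tR\in\cdot)$ does not depend on $t\ge1$. Draw a demonstration independently of $R$. For $i\ge1$, let $Z_i=(S_{t_i},\theta_{t_i}R)$ if $t_i<\zeta$, and let $Z_i=\partial$ otherwise. By independence and (1),

$$
\begin{aligned}
\mathbb E\sum_{i\ge1:\,t_i<\zeta}f(S_{t_i},\theta_{t_i}R,\bar A_{t_i})
&=\mathbb E\sum_{t=1}^{\zeta-1}\int f(S_t,\omega,\bar A_t)\,\sigma(d\omega)\\
&=\iiint f(s,\omega,\bar a)\,\pi^\star(d\bar a\mid s)\,\mu(ds)\,\sigma(d\omega).
\end{aligned}\tag{2}
$$

Since the dynamics are deterministic, $Z_{i+1}$ is a fixed function of $(s,\omega,\bar a)=(S_{t_i},\theta_{t_i}R,\bar A_{t_i})$. This function executes the first $\min\omega$ actions of $\bar a$, shifts $\omega$, and returns $\partial$ if a goal was entered. Let $P$ be the kernel that draws $\bar a\sim\pi^\star(\cdot\mid s)$ and applies this function. By (2), the hypothesis of Lemma 1 holds with $\nu=\mu\otimes\sigma$.

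Now record the state and the remaining schedule of a rollout at times $t_1,t_2,\dots$. This is a Markov chain with kernel $P$. Its first term has the law of $Z_1$, because the first chunk has the expert's law. By Lemma 1 its occupation measure is $\mu\otimes\sigma$. Thus the first and last expressions in (2) are also equal for rollouts.

The number of visits to a state–action set during one executed segment is a bounded function of $(s,\omega,\bar a)$. Hence the expected visits from time $t_1$ onward agree. Those before $t_1$ agree because the first segments have the same law. We also record that

$$
\text{the states queried at positive times have occupation measure }\Pr(1\in R)\,\mu.\tag{3}
$$

*(2) implies (3).* An episode visits $\{(s,a):F(s,a)\in G_k\}$ once if it ends in $G_k$, and never otherwise. So $q=p$.

*(3) implies (1).* Fix a finite nonempty set $D$ of positive integers. Take two paths of weight $1/2$ that end in $G_1$ and $G_2$. For each $u\in D$ they share a state $z_u$, which the first visits at time $u$ and the second at time $u+1$.

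A rollout that starts on the first path reaches $z_u$ at time $u$, whatever switches it makes. One that starts on the second reaches $z_u$ at time $u+1$. Condition on $R$ and on the starting path. If the rollout never queries at a shared state, it keeps its goal. Otherwise its last such query chooses the goal by a fair coin. Therefore $q_1+q_2=1$ and

$$
q_1=\frac12+\frac14\Big(\Pr(R\cap D=\emptyset)-\Pr(\theta_1R\cap D=\emptyset)\Big).
$$

If $\Gamma(R)=1$, then $q_1=1/2$. So $R$ and $\theta_1R$ miss every finite set with the same probability. By inclusion–exclusion, their indicator sequences have the same finite-dimensional laws. ∎

**Proof of Corollary 1.** Let $q^{(j)}$ be the rollout frequencies under $R_j$. Proposition 2, applied to the random-phase schedule, gives

$$
\frac1h\sum_{j=1}^hq^{(j)}=p.\tag{4}
$$

Hence each $q^{(j)}$ has total mass one, and $q^{(h)}_k\le hp_k$. Proposition 1 with $\lambda=1/h$ gives the converse.

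For uniform $p$ we have $q_k\le h/K$, so the entropy is at least $\log(K/h)$. If $h$ divides $K$, take $q^\star$ uniform on $K/h$ modes. ∎

**Proof of Corollary 2.** Paths with no shared states show that $\Gamma\ge1$. Some value $R'$ of the schedule has probability at least $1/m$. Apply Proposition 1 to $R'$ with $p=(1/h,1-1/h)$ and $q^\star=(1,0)$. Under the random schedule, $q_1\ge(1-\delta_N)/m$. Letting $N\to\infty$ gives $\Gamma\ge h/m$.

Conversely, choose uniformly among $m'=\min\{m,h\}$ of the schedules $R_j$. By (4), $q_k\le hp_k/m'$. ∎

### B.3 The Exact Finite-Horizon Bound

**Proof of Proposition 3.** Write $y=q(E)$, and let $r=(h-1)(1-x)/x$. We evaluate the rollout's probability of ending in $E$ along a demonstration. The resulting sequence need not be a martingale, but it satisfies the martingale identity after summing over time.

*Step 1: the pooled identity.* For a non-goal state $s$, let $v(s)$ be the probability of ending in a mode of $E$ when $\pi^\star$ is queried at $s$ and every $h$ steps afterwards. On $G_k$, let $v=\mathbf 1\{k\in E\}$.

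Draw a demonstration and an independent $J$ uniform on $\{1,\dots,h\}$. Set

$$
V_i=v(S_{J+(i-1)h}),\qquad1\le i\le n+1.
$$

Since $J+nh\ge\zeta$, we have $V_{n+1}=\mathbf 1\{M\in E\}$, which is independent of $J$. Since the first chunk of a rollout has the expert's law, $y=\mathbb E[V_1\mid J=h]$.

For $1\le j\le h$ and $1\le i\le n$, the times $j+(i-1)h$ list $1,\dots,nh$ once each. So for every bounded measurable $g$ on $[0,1]$,

$$
\mathbb E\sum_{i=1}^ng(V_i)(V_{i+1}-V_i)=\frac1h\,\mathbb E\sum_{t=1}^{\zeta-1}g(v(S_t))\big(v(S_{t+h})-v(S_t)\big)=0.\tag{5}
$$

The first equality uses that terms with $t\ge\zeta$ vanish. The second follows from (1), because $v(s)$ is the average of $v$ after executing $h$ actions of a chunk from $\pi^\star(\cdot\mid s)$. Taking $g=1$ gives $\mathbb EV_1=x$.

*Step 2: the case $r\ne1$.* Let $c=r^{n+1}-1$, so that $c>-1$ and $c\ne0$. For $i\ge1$, let $W_i=1+cV_i>0$. Let $W_0=1$ if $J=h$, and $W_0=1+c$ otherwise. Equation (5) with $g(u)=c/(1+cu)$ gives

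$$
\mathbb E\sum_{i=1}^n\frac{W_{i+1}}{W_i}=n.
$$

By the arithmetic–geometric mean inequality and the independence of $W_0$ and $W_{n+1}$,

$$
\begin{aligned}
\frac1{n+1}\,\mathbb E\sum_{i=0}^n\frac{W_{i+1}}{W_i}
&\ge\mathbb E\big[W_{n+1}^{1/(n+1)}\big]\;\mathbb E\big[W_0^{-1/(n+1)}\big]\\
&=(xr+1-x)\cdot\frac{1+(h-1)/r}{h}=1.
\end{aligned}
$$

Indeed, the two factors equal $h(1-x)$ and its reciprocal. It follows that $\mathbb E[W_1/W_0]\ge1$. Since $(1+c)/W_0=1+c\,\mathbf 1\{J=h\}$, this says

$$
1+c\le1+cx+\frac ch(1+cy).
$$

Rearranging, and using $h(1-x)-1=x(r-1)$, we get $c^2y\ge cx(r-1)$. Hence

$$
y\ge\frac{x(r-1)}{r^{n+1}-1}=\psi_{h,n}(x).
$$

*Step 3: the case $r=1$.* Here $x=1-1/h$. Let $V_0=\mathbf 1\{J\ne h\}$. Then $V_0$ and $V_{n+1}$ are independent Bernoulli variables of mean $x$. Equation (5) with $g(u)=u$, and a direct expansion, give

$$
\mathbb E\sum_{i=1}^n(V_{i+1}-V_i)^2=x-\mathbb EV_1^2,\qquad
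\mathbb E(V_1-V_0)^2=\mathbb EV_1^2-2\Big(x-\frac yh\Big)+x.
$$

We add these and apply the Cauchy–Schwarz inequality:

$$
\frac{2y}h=\mathbb E\sum_{i=0}^n(V_{i+1}-V_i)^2\ge\frac{\mathbb E(V_{n+1}-V_0)^2}{n+1}=\frac{2x}{h(n+1)}.
$$

Thus $y\ge x/(n+1)=\psi_{h,n}(x)$.

By (4), rollouts reach a goal almost surely. The upper bound therefore follows from the lower bound applied to the complement of $E$.

*Step 4: attainment.* Take $h$ paths of length $nh+1$. Paths $X^1,\dots,X^{h-1}$ each have weight $x/(h-1)$ and end in a mode of $E$. Path $Y$ has weight $1-x$ and ends in another mode. For $1\le i\le n$ and $1\le j<h$, the shared state $z_{i,j}$ is visited by $X^j$ at time $ih$ and by $Y$ at time $(n-i)h+j$.

Path $Y$ is private at the times $h,2h,\dots,nh$, so a rollout that starts on $Y$ stays there. A rollout that starts on $X^j$ makes its second query at $z_{1,j}$.

At $z_{i,j}$, the policy picks $X^j$ or $Y$ with odds $1:r$. The first choice leads to a query at $z_{i+1,j}$, or to the goal in $E$ if $i=n$. The second leads to a query at $z_{i-1,j}$, or to the other goal if $i=1$. The index $i$ is thus a gambler's-ruin walk on $\{0,\dots,n+1\}$ started at $1$. It reaches $n+1$ before $0$ with probability $1/(1+r+\dots+r^n)$. So $y=\psi_{h,n}(x)$.

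Exchanging $E$ with its complement gives the upper endpoint. For intermediate values, mix an extremal expert with one that has the same mode frequencies and only private intermediate states. This leaves the odds at shared states unchanged, and it interpolates linearly between the endpoint and $x$. ∎

### B.4 Learned Policies and Phase Information

**Proof of Proposition 4.** Run $\pi$ and $\pi^\star$ with the same initial state and schedule. Couple their chunks maximally for as long as the two rollouts agree. The probability that they ever differ is at most the expected sum of $e(s)$ over the states queried by the rollout of $\pi^\star$.

The first query contributes $\varepsilon_0$. Under the random-phase schedule, (3) shows that later queries contribute $\varepsilon/h$, and Proposition 2 gives $q=p$. The periodic schedule is the random-phase schedule conditioned on an event of probability $1/h$. Its later queries therefore contribute at most $\varepsilon$.

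For sharpness, take a single path of length $nh+1$. Let $\pi$ follow it, except that at the states of times $h,2h,\dots,nh$ it moves with probability $\eta$ to a non-goal point and stays there. Then $\varepsilon_0=0$ and $\varepsilon=n\eta$. The failure probability is $1-(1-\eta)^n$ under the periodic schedule, and $1/h$ of this under the random-phase schedule. Let $\eta\to0$. ∎

**Proof of Proposition 5.** Apply Lemma 1 to the demonstrated states $S_0,S_h,S_{2h},\dots$, replaced by $\partial$ from time $\zeta$ onward. By the definition of $\pi^\circ$, the hypothesis holds for the kernel that executes $h$ actions of a chunk from $\pi^\circ$. So the states queried by periodic rollouts of $\pi^\circ$ have occupation measure

$$
\nu^\circ=\mathbb E\sum_{0\le t<\zeta,\ h\mid t}\delta_{S_t}.
$$

The expected number of executed segments that enter $G_k$ is then the same for these rollouts as for demonstrations. Hence their mode frequencies are $p$.

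Now compare the laws of the sequence of queried states and sampled chunks under $\pi^\circ$ and $\pi^\star$. Data processing and the chain rule for relative entropy give

$$
\mathrm{KL}(p\,\|\,q)\le\int\mathrm{KL}\big(\pi^\circ(\cdot\mid s)\,\|\,\pi^\star(\cdot\mid s)\big)\,\nu^\circ(ds).
$$

The right side is $\mathbb E\zeta$ times the contribution of the event $\Phi=0$ to

$$
I(\bar A;\Phi\mid S)=\mathbb E\,\mathrm{KL}\big(p_{\mathcal D}(\cdot\mid S,\Phi)\,\|\,p_{\mathcal D}(\cdot\mid S)\big).
$$

The contributions of the other phases are nonnegative. ∎

## C Related Work

Derman and Strauch [4] showed that a time-dependent Markov policy can match the state–action marginals of any policy. Laroche et al. [7] proved an occupancy version for time-homogeneous policies on general spaces, including the undiscounted case. Their theorem covers replanning at every step. Proposition 2 determines exactly which chunked schedules share this property. Block et al. [1] obtain imitation guarantees for policies indexed by the chunk number. There, training and execution windows are aligned, as they are for $\pi^\circ$, so the mismatch studied here does not arise.

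The closest work on execution horizons is that of Zeng et al. [11]. They attribute the benefit of long open-loop execution to aliased states, and observe that two demonstrations can form a cycle in the pooled data. They put the chance of replanning at an aliased state at $1/h$, assuming that phase and state are uncorrelated. Our results give the exact worst case without that assumption, and show that collapse needs no cycles.

Lazzati et al. [8] study non-Markovian demonstrators and show that a time-homogeneous Markov clone can miss a time limit. They also use randomized observation delays for ensembling, which is a different operation from randomizing the replanning phase. Zhang et al. [12] analyze how chunking limits the compounding of learning errors. Li et al. [9] bound the bias caused by open-loop execution under stochastic dynamics. Both sources of error are absent from Propositions 1 and 3.

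Several of our tools are classical. The measure $\sigma$ and the use of avoidance probabilities come from the theory of stationary point processes [5]. The grid in Proposition 1 is the folklore scheme for exchanging the contents of two rows of vessels by pairwise equalization; see [3] for a use in thermodynamics. The extremal example in Proposition 3 is a countercurrent cascade, and $1/(1+r+\dots+r^n)$ is Kremser's formula for such a cascade [6]. To our knowledge, the lower bound for all deterministic schedules, the stationarity characterization, and the optimality of this cascade among all experts are new.
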